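\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Fault Compensation for Analytic Fully Actuated Systems without Healthy Sensors or Actuators: A Common-Zero Criterion and Smoothness Thresholds}
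\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when output feedback can compensate unknown piecewise smooth faults in a time-invariant real-analytic fully actuated system. Every sensor and every actuator may be faulty, and the input matrix may depend on the unmeasured state. We assume that the integrator chains are observable and that the fault matrix satisfies a compatibility condition, which always holds for a constant matrix. Semiglobal practical compensation is then possible if and only if the linearizations of the plant have no \emph{common} unstable zero and every state offset hidden by a constant fault belongs to the target. Each individual linearization may be nonminimum phase. For forward complete plants given in closed form, one controller with increasing sampling rate achieves global exponential convergence from noise-free measurements, without knowing bounds on the faults. We also find how smooth a sensor fault must be. For plants of order $m\ge2$ whose measured position determines the input matrix injectively, the critical H\"older exponent is $m-1$ for deterministic controllers and $m-3/2$ for randomized ones.
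\end{abstract}

\section{Introduction}

A fault-tolerant controller usually relies on something that has not failed, such as a redundant sensor or a model of the fault signal. For linear plants this reliance is unavoidable. The state can be recovered asymptotically in the presence of an unknown input only if the system matrix of that input has no unstable zero \cite{Hautus}. The condition fails when all sensors and all actuators carry independent faults, because an actuator fault can move the plant while a sensor fault conceals the motion.

The fully actuated system (FAS) approach of Duan \cite{Duan} is a natural setting for the nonlinear question. An FAS can be given any stable linear closed loop once its state and the fault are known. The only possible obstacle to compensation is therefore a lack of information. Observer-based designs for actuator faults and disturbances were developed in \cite{Cai,Jiang}. Ren, Duan, Li and Kong \cite{Ren} let the fault enter the sensors as well. Their descriptor observer needs no smoothness of the fault. It does need no more faults than outputs, a sensor fault matrix of full column rank, a globally Lipschitz nonlinearity and a feasible matrix inequality. They leave the case of a state-dependent input matrix open \cite[Remark~1]{Ren}. These conditions are sufficient for one design, and they do not tell which plants can be compensated at all.

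Several lines of work bear on that question. Guo, Moreno and Streif \cite{Guo} characterize the discrete-time nonlinear systems that have a robust unknown-input estimator valid for \emph{every} control input. Martinelli \cite{Martinelli} gives an algorithmic test for local weak observability under analytic unknown inputs. Combes et al.\ \cite{Combes} show that signal injection creates an additional, virtual measurement. Universal inputs \cite{Sussmann,WangSontag}, and feedback that combines excitation with control \cite{ShimTeel,Andrieu}, deal with fault-free plants whose observability depends on the input. In the security literature, symmetries are used to construct and transfer undetectable attacks \cite{Kwon,Alisic}, and private random inputs are used to expose attacks \cite{Mo}. We use ideas from these lines of work. None of them gives a necessary and sufficient condition for compensating simultaneous sensor and actuator faults by feedback.

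This paper gives such a condition for time-invariant analytic FASs. It is much weaker than the minimum-phase property, because a controller can choose its input and thereby use the nonlinearity as a sensor. The contributions are as follows. The first two hold under Assumptions~\ref{as:1}--\ref{as:3} below and concern piecewise smooth faults.
\begin{enumerate}
\item Theorem~\ref{th:main} characterizes semiglobal practical compensation over all causal controllers. The only obstructions are an unstable zero shared, with its direction, by all linearizations, and an offset outside the target that a constant fault hides. No bound on the number of faults, rank condition on the fault matrices, or global Lipschitz condition is imposed. The input matrix may depend on the state, and actuator gains may be faulty. An arbitrarily small perturbation of the nonlinearity makes the problem solvable for all constant fault matrices at once (Corollary~\ref{co:generic}).
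\item Whenever compensation is possible, a periodic sampled-data observer-based controller achieves it. Its sampling period and noise tolerance are polynomial in the required accuracy (Theorem~\ref{th:practical}). For forward complete closed-form plants with noise-free measurements, increasing the sampling rate gives global exponential convergence (Theorem~\ref{th:global}).
\item Some smoothness of the faults is indispensable. For plants of order $m\ge 2$ with a position sensor and an injective position-dependent input matrix, Theorem~\ref{th:smooth} gives the critical smoothness of the sensor fault. Randomization lowers it by exactly half a derivative.
\end{enumerate}

Section~\ref{se:pre} states the model and the problem. Section~\ref{se:main} proves the criterion, constructs the observer and the controller, and establishes the thresholds. Section~\ref{se:ex} gives examples, and Section~\ref{se:con} concludes.

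\section{Preliminaries}\label{se:pre}

\subsection{Necessary notations}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\mathbf e_i$ for the unit vectors of $\R^r$. The matrix $\diag(v)$ has the vector $v$ on its diagonal. As usual in the FAS approach, $x^{(0\sim n)}$ stacks $x,\dot x,\dots,x^{(n)}$, and $x_i|_{i=1\sim\xi}$ stacks $x_1,\dots,x_\xi$. The operator $v\cdot\partial_X$ differentiates with respect to $X$ in the direction $v$. For constant $v$ we abbreviate it to $\nabla_v$. A word $\omega=(i_1,\dots,i_k)$ has letters in $\{0,\dots,r\}$ and length $|\omega|=k\ge0$. Given operators $L_0,\dots,L_r$, we put $L_\omega=L_{i_1}\cdots L_{i_k}$. The values of the constants $c$ and $c_0$ may change from line to line.

\subsection{System description and problem formulation}

Consider the mixed-order FAS
\begin{equation}\label{eq:fas}
\begin{cases}
x_i^{(m_i)}|_{i=1\sim\xi}=f(X)+B(X)\rho(d)u+D_1(X)d,\\
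y=CX+D_2d,
\end{cases}
\qquad \rho(d)=\exp\bigl(\diag(D_3d)\bigr).
\end{equation}
Here $X=x_i^{(0\sim m_i-1)}|_{i=1\sim\xi}\in\R^s$ is the state, $u\in\R^r$ the input, $y\in\R^p$ the output and $d\in\R^q$ the unknown fault. The factor $\rho(d)$ describes unknown positive actuator gains, and $D_3=0$ gives purely additive faults as in \cite{Ren}. The number $q$ and the constant matrices $D_2,D_3$ are arbitrary.

Let $(\Phi,M)$ be the controllable pair that describes the integrator chains. It satisfies $M\tr M=I$ and $M\tr\Phi=0$. System \eqref{eq:fas} reads
\begin{equation}\label{eq:ss}
\dot X=a(X,d)+Mb(X,d)u,\qquad y=h(X,d),
\end{equation}
where
\[
F=f(X)+D_1(X)d,\quad a=\Phi X+MF,\quad b=B(X)\rho(d),\quad h=CX+D_2d .
\]

\begin{assumption}\label{as:1}
The maps $f,B,D_1$ are real analytic on $\R^s$, and $\det B(X)\neq0$ for all $X$.
\end{assumption}

\begin{assumption}\label{as:2}
The pair $(\Phi,C)$ is observable.
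\end{assumption}

\begin{assumption}\label{as:3}
If $E\in\R^s$ and $\delta\in\R^q$ satisfy $CE+D_2\delta=0$ and $B(\cdot+E)\rho(\delta)=B$, then $D_1(\cdot+E)=D_1$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:2} is also made in \cite{Ren}. It says that enough sensors are installed, whether or not they are healthy. Assumption~\ref{as:3} holds if $D_1$ is constant or depends only on fault-free outputs. It also holds if $D_1(X)$ is a function of $B(X)$, as for an input bias, provided that $D_3=0$ or $B$ is bounded. In the bounded case, the identity $B(nE)=B(0)\rho(\delta)^{-n}$ for $n\in\mathbb Z$ forces $\rho(\delta)=I$. Unlike \cite{Ren}, we do not let the coefficients depend on time, external signals or faulty outputs.
\end{remark}

The plant is \emph{closed-form} if the entries of $f,B,D_1$ lie in a finitely generated $\R$-algebra of analytic functions that is closed under partial differentiation. This covers all models built from polynomials by sums, products, $\exp$, $\sin$, $\cos$, reciprocals of nonvanishing functions, and roots or logarithms of positive functions. The plant is \emph{forward complete} if its solutions exist for all $t\ge0$ whenever $u$ and $d$ are measurable and locally bounded.

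A \emph{causal controller} is any rule that produces a measurable, locally bounded input such that $u|_{[0,t]}$ depends only on $y|_{[0,t]}$. We require only that the closed loop be well posed: its solution is unique on every interval $[0,t]$ and continues as long as $X$ stays bounded.

Let $\cD(N,R)$ be the set of piecewise $C^{N+1}$ faults that have at most $R$ break points in each closed interval of length one, and satisfy $|d^{(j)}|\le R$ for $0\le j\le N+1$ between break points. Jumps are allowed, and no signal model is assumed. The target $\cS$ is a discrete additive subgroup of $\R^s$. Stabilization corresponds to $\cS=\{0\}$, and other choices allow an angle to be regulated modulo $2\pi$.

\begin{problem}\label{pb}
For every $R\ge1$, find an integer $N$ with the following property. For every $\varepsilon>0$, some causal controller gives a solution on $[0,\infty)$ with
\[
\limsup_{t\to\infty}\dist(X(t),\cS)\le\varepsilon
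\]
whenever $|X(0)|\le R$ and $d\in\cD(N,R)$.
\end{problem}

We use four known results.

\begin{lemma}[\cite{Frisch}]\label{le:frisch}
Given a family of real-analytic functions on $\R^n$ and a compact set, some finite subfamily has the same common zeros in that set as the whole family.
\end{lemma}

\begin{lemma}[{\L}ojasiewicz inequality, \cite{BM}]\label{le:loj}
Let $\cQ\subset\R^n$ be compact and semialgebraic, and let $\varphi$ be an analytic map on $\R^n$ whose zero set $Z$ in $\cQ$ is nonempty. There are $c>0$ and an integer $\kappa\ge1$ such that $\dist(\cdot,Z)\le c|\varphi|^{1/\kappa}$ on $\cQ$.
\end{lemma}

\begin{lemma}[{\cite[Proposition~5.1]{LSW}}]\label{le:reach}
For a forward complete, locally Lipschitz system, the states reachable in bounded time from a compact set, with inputs in a compact set, form a bounded set.
\end{lemma}

\begin{lemma}[{\cite[Chapter~VII, \S1]{Bourbaki}}]\label{le:closed}
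A closed additive subgroup of $\R^n$ has the form $\Gamma_0+\mathbb Zv_1+\dots+\mathbb Zv_k$, where $\Gamma_0$ is its largest linear subspace and the $v_i$ are linearly independent modulo $\Gamma_0$.
\end{lemma}

\section{Active fault compensation control without healthy channels}\label{se:main}

Assumptions~\ref{as:1}--\ref{as:3} are in force in Sections~\ref{se:crit}--\ref{se:ctrl}.

\subsection{Solvability condition}\label{se:crit}

\begin{definition}
A number $\lambda\in\mathbb C$ is a \emph{common zero} if there are $E\in\mathbb C^s\setminus\{0\}$ and $\delta\in\mathbb C^q$ such that
\begin{equation}\label{eq:zero}
\begin{bmatrix}
\Phi+M\dfrac{\partial(f+Bu)}{\partial X}-\lambda I&M\bigl(D_1+B\diag(u)D_3\bigr)\\[2mm]
C&D_2
\end{bmatrix}
\begin{bmatrix}E\\ \delta\end{bmatrix}=0
\quad\text{for all }(X,u).
\end{equation}
A vector $E\in\R^s$ is a \emph{hidden offset} if, for some $\delta\in\R^q$, the translation $(X,d)\mapsto(X+E,d+\delta)$ leaves $a$, $b$ and $h$ unchanged. The hidden offsets form an additive group $\Lambda$.
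\end{definition}

The matrix in \eqref{eq:zero} is the system matrix, from fault to output, of the linearization at $(X,u)$ and $d=0$. A common zero must have the same value and the same direction at all operating points.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:1}--\ref{as:3}, Problem~\ref{pb} is solvable if and only if
\begin{itemize}
\item[\rm(C1)] there is no common zero with $\re\lambda\ge0$, and
\item[\rm(C2)] $\Lambda\subset\cS$.
\end{itemize}
\end{theorem}

For a linear plant with additive faults, (C1) is Hautus's strong detectability and implies (C2). We prove necessity in this subsection. Sufficiency follows from Theorem~\ref{th:practical}.

Both conditions are statements about symmetries. For $g=(E,\delta,w)\in\R^s\times\R^q\times\R^r$, put
\[
\Psi(X,d;g)=\bigl(CE+D_2\delta,\ \ B(X+E)\rho(\delta)-B(X),\ \ F(X+E,d+\delta)-F(X,d)-w\bigr).
\]
Let $\cG$ be the set of $g$ with $\Psi(\cdot,\cdot;g)\equiv0$. Equivalently, $g\in\cG$ when
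\begin{equation}\label{eq:sym}
(a,b,h)(X+E,d+\delta)=(a,b,h)(X,d)+(\Phi E+Mw,0,0)\quad\text{for all }(X,d).
\end{equation}
Hence $\cG$ is a closed additive group, and
\begin{equation}\label{eq:inv}
\Psi(X,d;g+\bar g)=\Psi(X,d;g)\quad\text{for all }\bar g\in\cG .
\end{equation}
Let $\cG_0$ be the largest linear subspace of $\cG$. A vector $E$ lies in $\Lambda$ exactly when some $(E,\delta,w)\in\cG$ has $\Phi E+Mw=0$. Multiplying this equation by $M\tr$ gives $w=0$, so $\Phi\Lambda=\{0\}$.

\begin{lemma}\label{le:sym}
Fix one value of $d$.
\begin{itemize}
\item[\rm(i)] If $\Psi(\cdot,d;g)\equiv0$, then $g\in\cG$.
\item[\rm(ii)] We have $g\in\cG_0$ if and only if $\frac{\mathrm d}{\mathrm dt}\Psi(\cdot,d;tg)|_{t=0}\equiv0$.
\item[\rm(iii)] A number $\lambda$ is a common zero if and only if some $(E,\delta,w)\in\cG_0+\mathrm i\cG_0$ has $E\ne0$ and $\lambda E=\Phi E+Mw$.
\end{itemize}
\end{lemma}

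\begin{proof}
In (i), Assumption~\ref{as:3} gives $D_1(\cdot+E)=D_1$, so $\Psi(X,d;g)$ does not depend on $d$. The derivative in (ii) equals
\[
\bigl(CE+D_2\delta,\ \ \nabla_EB+B\diag(D_3\delta),\ \ \nabla_Ef+(\nabla_ED_1)d+D_1\delta-w\bigr),
\]
and it vanishes if $g\in\cG_0$. Conversely, suppose that it vanishes. Then $B(X+tE)\rho(t\delta)$ is constant in $t$, and Assumption~\ref{as:3} gives $D_1(X+tE)=D_1(X)$. The last component becomes $\nabla_Ef+D_1\delta=w$. Integrating along $X+tE$ shows that $tg\in\cG$ for all $t$. For (iii), separate the terms of \eqref{eq:zero} that contain $u$, put $w=\lambda M\tr E$, and apply (ii) with $d=0$ to real and imaginary parts.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{th:main}]
Call a curve $(E,\delta,w)(t)$ in $\cG$ a \emph{hidden motion} if $\dot E=\Phi E+Mw$. By \eqref{eq:sym}, adding its components $(E,\delta)$ to the state and fault of a closed-loop solution gives another closed-loop solution, with the same $u$ and $y$. Since $\cS$ is a group,
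\begin{equation}\label{eq:tri}
\dist(X,\cS)+\dist(X',\cS)\ge\dist(X'-X,\cS).
\end{equation}
Since $\cS$ is discrete, the right side equals $|X'-X|$ when this norm is small.

Suppose that $\gamma\in\Lambda\setminus\cS$, with associated fault $\delta$, and take $R\ge\max(1,|\gamma|,|\delta|)$. The solutions with data $(X(0),d)=(0,0)$ and $(\gamma,\delta)$ differ by $\gamma$ at all times. By \eqref{eq:tri}, no accuracy below $\dist(\gamma,\cS)/2$ is possible.

Now suppose that (C1) fails. Fix $R=1$, any $N$, and any controller whose solutions exist on $[0,\infty)$ for all admissible data. Lemma~\ref{le:sym}(iii) gives a hidden motion $(E,\delta,w)(t)=\re(\exp(\lambda t)g)$. After multiplying $g$ by a complex number, we have $E(0)\neq0$. Below, $\theta>0$ is small and independent of the controller.

If $\re\lambda=0$, the data $(0,0)$ and $(\theta E(0),\theta\delta(\cdot))$ are admissible. Their solutions differ by $\theta E(0)$ at arbitrarily large times. No accuracy below $\theta|E(0)|/2$ is possible.

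If $\re\lambda>0$, choose $P\ge1$ with $\sum_{j\ge1}|E(-jP)|\le|E(0)|/2$. Let $\chi$ be smooth, with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. For signs $\varsigma_j=\pm1$, set
\[
X(0)=\theta\sum_{j\ge1}\varsigma_jE(-jP),\qquad d(t)=\theta\sum_{j\ge1}\varsigma_j(\chi\delta)(t-jP).
\]
All derivatives of $\chi\delta$ decay exponentially at $-\infty$. Thus, for small $\theta$, these data and all their partial sums are admissible, whatever the signs. On $[0,kP]$, the terms with $j\ge k$ add up to a hidden motion. Therefore
\[
X(kP)=Y_k+\theta\varsigma_kE(0)+r_k,\qquad |r_k|\le\theta|E(0)|/2,
\]
where $Y_k$ is the state at time $kP$ for the partial sum over $j<k$. Since $Y_k$ depends only on $\varsigma_1,\dots,\varsigma_{k-1}$, \eqref{eq:tri} lets us choose the signs recursively so that $\dist(Y_k+\theta\varsigma_kE(0),\cS)\ge\theta|E(0)|$. Then $\dist(X(kP),\cS)\ge\theta|E(0)|/2$ for every $k$.
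\end{proof}

\subsection{Nonlinear observer design by probing}

We first construct the matrix that will govern the estimation error. The subspace recursion in the proof is the standard one of geometric control theory \cite{TSH}.

\begin{lemma}\label{le:A}
Suppose that {\rm(C1)} holds. Then $\Lambda$ is discrete. Moreover, there are a splitting $\R^s=\cV\oplus\cU$ with $\Lambda\subset\cU$ and a Hurwitz matrix $A$ preserving $\cV$ and $\cU$ with the following property. If $g_j=(E_j,\delta_j,w_j)$ satisfy
\begin{equation}\label{eq:chain}
g_0\in\cG,\qquad g_1,\dots,g_s\in\cG_0,\qquad E_{j+1}=\Phi E_j+Mw_j\quad(0\le j<s),
\end{equation}
then $E_0=\gamma+v$ and $E_1=Av$ for some $\gamma\in\Lambda$ and $v\in\cV$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the projection of $\cG$ to the $E$-space. The elements of $\cG$ with $E=0$ are those with $(\delta,w)$ in the linear space
\[
\mathcal K=\{(\delta,w):D_2\delta=0,\ D_3\delta=0,\ D_1(\cdot)\delta\equiv w\}.
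\]
So each $E\in\Gamma$ has a unique lift to $\cG$ with $(\delta,w)\perp\mathcal K$, and this lift is additive. Along a convergent sequence in $\Gamma$, the quantities
\[
D_2\delta=-CE,\qquad \rho(\delta)=B(E)^{-1}B(0),\qquad D_1(X)\delta-w=f(X)-f(X+E)
\]
converge. The limit of $\rho(\delta)$ is invertible, so $D_3\delta$ converges too. These linear functions of $(\delta,w)$ separate the points of $\mathcal K^\perp$, and hence the lifts converge. Thus $\Gamma$ is closed and the lift is continuous. It is then linear on the largest subspace $\Gamma_0$ of $\Gamma$. It follows that $\cG_0=\{g\in\cG:E\in\Gamma_0\}$.

A nonzero element of $\Lambda\cap\Gamma_0$ would make $0$ a common zero. By Lemma~\ref{le:closed}, $\Lambda$ therefore maps injectively onto a discrete subgroup of $\R^s/\Gamma_0$. Hence $\Lambda$ is generated by vectors that are linearly independent modulo $\Gamma_0$. In particular, $\Lambda$ is discrete and $\operatorname{span}\Lambda\cap\Gamma_0=\{0\}$.

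Define $\cV^0=\R^s$ and
\[
\cV^{k+1}=\{E:\ \Phi E+Mw\in\cV^k\text{ for some }(E,\delta,w)\in\cG_0\}.
\]
These subspaces decrease, so $\cV:=\cV^s=\cV^{s+1}\subset\Gamma_0$. Working on a basis, choose a linear map $A:\cV\to\cV$ such that each $v\in\cV$ has a lift $(v,\delta,w)\in\cG_0$ with $Av=\Phi v+Mw$. Its eigenvalues are common zeros, so it is Hurwitz. Choose a complement $\cU\supset\Lambda$ and put $A=-I$ on $\cU$.

Under \eqref{eq:chain} we have $E_s\in\cV^1$, $E_{s-1}\in\cV^2$, and finally $E_1\in\cV$. Let $v=A^{-1}E_1$. Subtracting the lift of $v$ from $g_0$ gives $(\gamma,\delta,w)\in\cG$ with $\gamma=E_0-v$ and $\Phi\gamma+Mw=0$. Thus $\gamma\in\Lambda$.
\end{proof}

Next we determine what a short experiment can reveal. Regard the derivatives $d_j=d^{(j)}$ as independent coordinates, and define
\[
L_0=a(X,d_0)\cdot\partial_X+\sum_{j\ge0}d_{j+1}\cdot\partial_{d_j},\qquad L_i=Mb(X,d_0)\mathbf e_i\cdot\partial_X\quad(1\le i\le r).
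\]
The \emph{signature} of $z=(X,d_0,\dots,d_N)$ is the finite vector
\[
\sigma_N(z)=\bigl(L_\omega h(z)\bigr)_{|\omega|\le N}.
\]
Let $\cQ_N(\bar R)$ be the set of $z$ with $|X|\le\bar R$ and $|d_j|\le\bar R$ for $0\le j\le N$. For two points $z,z'$, let $a,b$ and $a',b'$ denote the values at $(X,d_0)$ and $(X',d_0')$.

The next theorem is the central step. Each added order of the signature introduces $q$ new unknowns. Nevertheless, a finite order leaves no ambiguity beyond the symmetries.

\begin{theorem}\label{th:rigid}
Let Assumptions~\ref{as:1}--\ref{as:3} and {\rm(C1)} hold. For every $\bar R>0$, there are integers $N,\kappa\ge1$ and a constant $c$ with the following property. For all $z,z'\in\cQ_N(\bar R)$, some $\gamma\in\Lambda$ and $v\in\cV$ satisfy
\begin{equation}\label{eq:rigid}
|X'-X-\gamma-v|+|a'-a-Av|+|b'-b|\le c\,|\sigma_N(z')-\sigma_N(z)|^{1/\kappa}.
\end{equation}
For a closed-form plant, $N$ can be chosen independently of $\bar R$.
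\end{theorem}

\begin{proof}
Describe a pair by the coordinates $X$, $d_j$, $E=X'-X$ and $\delta_j=d_j'-d_j$, $j\ge0$. Let $\mathcal A$ be the ring of real-analytic functions that each depend on finitely many of them. Put
\[
\eta=CE+D_2\delta_0,\quad \Delta=B(X+E)\rho(\delta_0)-B(X),\quad W=F(X+E,d_0+\delta_0)-F(X,d_0).
\]
With $\mathbf D=\sum_j(d_{j+1}\cdot\partial_{d_j}+\delta_{j+1}\cdot\partial_{\delta_j})$, the operators $L_i$ act on pairs as
\begin{align*}
\mathbf L_0&=a(X,d_0)\cdot\partial_X+(\Phi E+MW)\cdot\partial_E+\mathbf D,\\
\mathbf L_i&=Mb(X,d_0)\mathbf e_i\cdot\partial_X+M\Delta\rho(d_0)\mathbf e_i\cdot\partial_E .
\end{align*}
Thus $\mathbf L_\omega\eta=L_\omega h(z')-L_\omega h(z)$. Let $\cI\subset\mathcal A$ be the ideal generated by the entries of all $\mathbf L_\omega\eta$. Each $\mathbf L_i$, $0\le i\le r$, maps $\cI$ into itself. For vectors and matrices, membership in $\cI$ is meant entrywise.

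\emph{Step 1: modulo $\cI$, the difference $E$ obeys a linear equation without input.}
Let $\mathcal R$ be the space of constant row vectors $\zeta$ such that $\zeta E-\varphi\in\cI$ for some linear form $\varphi$ in finitely many $\delta_j$. It contains the rows of $C$. If $\zeta\in\mathcal R$ and $\zeta M=0$, then $\mathbf L_0(\zeta E-\varphi)=\zeta\Phi E-\mathbf D\varphi$, so $\zeta\Phi\in\mathcal R$. The annihilator $\mathcal N\subset\R^s$ of $\mathcal R$ therefore satisfies
\[
\mathcal N\subset\ker C,\qquad \Phi\mathcal N\subset\mathcal N+\im M .
\]
Choose $K_0$ with $(\Phi+MK_0)\mathcal N\subset\mathcal N$, and suppose that $0\ne Mv\in\mathcal N$. The map $(Y,t)\mapsto(\Phi+MK_0)Y+tMv$ from $\mathcal N\times\R$ to $\mathcal N$ has a nonzero kernel element, and necessarily $Y\neq0$. Multiplying by $I-MM\tr$ gives $\Phi Y=0$. Since $CY=0$, this contradicts Assumption~\ref{as:2}.

Hence $\mathcal N\cap\im M=\{0\}$, and there is a matrix $Q$ with rows in $\mathcal R$ and $QM=I$. Write $QE-\varphi\in\cI$, where $\varphi$ is now a vector of linear forms. Applying $\mathbf L_1,\dots,\mathbf L_r$ gives $\Delta\rho(d_0)\in\cI$, and applying $\mathbf L_0$ gives $Q\Phi E+W-\mathbf D\varphi\in\cI$. Thus
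\begin{equation}\label{eq:step1}
\Delta\in\cI,\qquad W-\bar w\in\cI,\qquad\text{where }\bar w=\mathbf D\varphi-Q\Phi E .
\end{equation}
The function $\bar w$ is linear in $E,\delta_0,\dots,\delta_J$ for some $J$.

\emph{Step 2: the ideal is invariant under differentiation in $X$.}
The vector fields that preserve $\cI$ form an $\mathcal A$-module closed under commutators. It contains every field with coefficients in $\cI$. By \eqref{eq:step1}, it contains $Mb\mathbf e_i\cdot\partial_X$ for each $i$. Since $b^{-1}$ is analytic, it contains the constant fields $M\mathbf e_i\cdot\partial_X$. Subtracting $MF\cdot\partial_X$ and $M(W-\bar w)\cdot\partial_E$ from $\mathbf L_0$ shows that it contains
\[
\Phi X\cdot\partial_X+\mathbf T,\qquad\text{where }\mathbf T=(\Phi E+M\bar w)\cdot\partial_E+\mathbf D .
\]
The coefficients of $\mathbf T$ do not involve $X$. So the commutator of a constant field $v\cdot\partial_X$ with the displayed field is $\Phi v\cdot\partial_X$. By controllability of $(\Phi,M)$, every $v\cdot\partial_X$ preserves $\cI$, and then so does $\mathbf T$.

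Put $\Theta=(\eta,\Delta,W-\bar w)=\Psi(X,d_0;(E,\delta_0,\bar w))$. Let $\mathcal F$ consist of the entries of $\mathbf T^j\Theta$, $0\le j\le s$, together with their partial derivatives of all orders in $X$. We have shown that $\mathcal F\subset\cI$.

\emph{Step 3: a finite order suffices.}
All members of $\mathcal F$ depend only on $X$, $E$ and the $d_j,\delta_j$ with $j\le J+s$. By Lemma~\ref{le:frisch}, a finite subfamily has the same zeros as $\mathcal F$ on $\cQ_{J+s}(\bar R)^2$.

For a closed-form plant, $\mathcal F$ lies in a finitely generated algebra. Its generators are these coordinates, the entries of $\rho(\delta_0)$, and the generators of the plant's algebra evaluated at $X$ and at $X+E$. By Hilbert's basis theorem, one finite subfamily then works for all $\bar R$.

Each member of the finite subfamily is an $\mathcal A$-linear combination of finitely many entries of the $\mathbf L_\omega\eta$. Choose $N\ge J+s$ at least as large as the length of every word that occurs. If $z,z'\in\cQ_N(\bar R)$ have the same signature, then all of $\mathcal F$ vanishes at the pair.

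\emph{Step 4: equal signatures give a chain of symmetries.}
Fix such a pair. Keep its values of $E,d_j,\delta_j$ and let $X$ vary. By analyticity, $\mathbf T^j\Theta=0$ for every $X\in\R^s$ and every $j\le s$.

Let $d(t),\delta(t)$ be polynomials whose derivatives at $0$ are $d_j,\delta_j$ for $j\le N$. Let $E(t)$ solve the linear equation $\dot E=\Phi E+M\bar w$ driven by $\delta(t)$, starting from the given $E$. Let $w(t)$ be the value of $\bar w$ along it, and put $g(t)=(E,\delta,w)(t)$. With $X$ fixed, differentiation along this curve is $\mathbf T$. Hence
\begin{equation}\label{eq:flat}
\Psi(X,d(t);g(t))=O(t^{s+1})\quad\text{for each }X .
\end{equation}
The derivatives $g_j=g^{(j)}(0)$ satisfy $E_{j+1}=\Phi E_j+Mw_j$, and $g_0\in\cG$ by Lemma~\ref{le:sym}(i). Suppose that $g_1,\dots,g_{j-1}\in\cG_0$, where $1\le j\le s$. Then $\sum_{i<j}g_it^i/i!\in\cG$ for all $t$. By \eqref{eq:inv} and \eqref{eq:flat},
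\[
\Psi\bigl(X,d(t);\,g_jt^j/j!+O(t^{j+1})\bigr)=O(t^{j+1}).
\]
Since $\Psi(\cdot,\cdot;0)=0$, the coefficient of $t^j$ gives $\frac{\mathrm d}{\mathrm dt}\Psi(X,d_0;tg_j)|_{t=0}=0$. Thus $g_j\in\cG_0$ by Lemma~\ref{le:sym}(ii), and \eqref{eq:chain} follows by induction. Lemma~\ref{le:A} and \eqref{eq:sym} now give
\[
X'-X=\gamma+v,\qquad a'-a=E_1=Av,\qquad b'=b .
\]

Finally, by Lemma~\ref{le:loj}, any pair in $\cQ_N(\bar R)^2$ lies within $c|\sigma_N(z')-\sigma_N(z)|^{1/\kappa}$ of a pair in that set with equal signatures. Since $a$ and $b$ are Lipschitz there, \eqref{eq:rigid} follows.
\end{proof}

The signature must be measured along one trajectory, since the plant cannot be reset. The following finite form of the universal-input principle \cite{Sussmann,WangSontag} does this with a linear filter.

\begin{lemma}\label{le:probe}
There are inputs $\pi_1,\dots,\pi_\ell\in\{0,\mathbf e_1,\dots,\mathbf e_r\}$ and real weights $c_{\omega j}$, depending only on $r$ and $N$, with the following property. Let $0<\tau\le1$, and apply $u=\pi_j$ on $[t+(j-1)\tau,t+j\tau)$. Suppose that, on $[t,t+\ell\tau]$, the fault is $C^{N+1}$ and $X,d,\dots,d^{(N+1)}$ are bounded by $\bar R$. If $|y_j-y(t+j\tau)|\le\tau^{N+1}$, then
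\begin{equation}\label{eq:filter}
\hat\sigma=\Bigl(\tau^{-|\omega|}\sum_{j=0}^{\ell}c_{\omega j}y_j\Bigr)_{|\omega|\le N}
\end{equation}
satisfies $|\hat\sigma-\sigma_N(z(t))|\le c\tau$. Here $z(t)=(X(t),d^{(0\sim N)}(t))$, and $c$ depends only on the plant, $N$ and $\bar R$.
\end{lemma}

\begin{proof}
Let $\mathbb T$ be the algebra of polynomials in noncommuting variables $Z_0,\dots,Z_r$, with words longer than $N$ set to zero. Write $Z(0)=Z_0$ and $Z(\mathbf e_i)=Z_0+Z_i$. The finite products of the elements $\exp Z(\pi)$, including the empty product, span a subalgebra. It contains each $Z(\pi)$, because the logarithm series terminates. So it is all of $\mathbb T$.

We choose the inputs so that the partial products $G_j=\exp Z(\pi_1)\cdots\exp Z(\pi_j)$, $0\le j\le\ell$, span $\mathbb T$. Suppose that those constructed so far span a proper subspace. The last one, $G$, is invertible. Hence $GG'$ lies outside that subspace for some finite product $G'$, and we append the factors of $G'$. The dimension increases each time, so the process stops. Choose weights with $\sum_jc_{\omega j}G_j=Z_\omega$.

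Let $\mathcal L:\mathbb T\to\R^p$ be the linear map with $\mathcal L(Z_\omega)=\tau^{|\omega|}L_\omega h(z(t))$. Under the inputs $0$ and $\mathbf e_i$, time differentiation is $L_0$ and $L_0+L_i$, respectively. Apply Taylor's formula on the $j$th interval, then on the previous one, and so on, always to total order $N$. This uses $N+1$ derivatives of $d$ and gives $y_j=\mathcal L(G_j)+O(\tau^{N+1})$. Substitution into \eqref{eq:filter} proves the claim.
\end{proof}

\subsection{Observer-based control with active compensation}\label{se:ctrl}

Assume (C1), take $A$ from Lemma~\ref{le:A}, and choose $K$ so that $A_K=\Phi-MK$ is Hurwitz. Choose $\mu>0$ and two inner products such that $\cV\perp\cU$ in the first, and
\[
\langle AY,Y\rangle_A\le-3\mu|Y|_A^2,\qquad\langle A_KY,Y\rangle_K\le-3\mu|Y|_K^2\qquad(Y\in\R^s).
\]
The controller has two parameters, a radius $\bar R$ and a large integer $n$. Take $N,\kappa$ from Theorem~\ref{th:rigid}, and put
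\[
T=1/n,\qquad\tau=T^{2\kappa},\qquad t_k=kT .
\]
Its state is an estimate $\hat X_k\in\R^s$. In the cycle $[t_k,t_{k+1})$ it acts as follows, resolving ties by a fixed rule.
\begin{enumerate}
\item Apply the inputs of Lemma~\ref{le:probe} on $[t_k,t_k+\ell\tau)$ and compute $\hat\sigma$.
\item Choose $z'\in\cQ_N(\bar R)$ that minimizes $|\sigma_N(z')-\hat\sigma|$. It determines $X'$, $a'$ and $b'$.
\item Choose $\gamma'\in\Lambda$ that minimizes $|\hat X_k-X'-\gamma'|_A$.
\item Apply $u_k$ for the rest of the cycle and update the estimate, where
\begin{equation}\label{eq:ctrl}
\begin{cases}
\hat a=a'+A(\hat X_k-X'-\gamma'),\\
u_k=-(b')^{-1}\bigl(K\hat X_k+M\tr\hat a\bigr),\\
\hat X_{k+1}=\hat X_k+T(\hat a+Mb'u_k).
\end{cases}
\end{equation}
\end{enumerate}
The law for $u_k$ has the usual FAS structure \cite{Duan,Ren}: the term $M\tr\hat a$ cancels the nonlinearity and the actuator fault. The fitted state $X'$ may be far from $X$. The correction in $\hat a$ removes the effect of its undetermined component in $\cV$.

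\begin{theorem}\label{th:practical}
Let Assumptions~\ref{as:1}--\ref{as:3} and {\rm(C1)} hold. There is a constant $c_0$ such that, for every $R\ge1$, there are $\bar R$, $n_0$ and $c$ with the following property. Let $n\ge n_0$, $|X(0)|\le R$, $|\hat X_0|\le R$ and $d\in\cD(N,R)$. Let the output samples carry arbitrary errors of size at most $\tau^{N+1}$. Then the state and the input are bounded uniformly in $n$, and
\begin{equation}\label{eq:perf}
\dist(X(t),\Lambda)\le c_0\exp(-\mu t)\bigl(\dist(X(0),\Lambda)+|\hat X_0|\bigr)+c/n\qquad(t\ge0).
\end{equation}
\end{theorem}

\begin{proof}
Constants $c_0$ are independent of $R$, $\bar R$ and $n$. Constants $c$ and $O(\cdot)$ may depend on $R$ and $\bar R$, but not on $n$, the cycle or the data. The radius $\bar R\ge R+1$ will be fixed at the end. Put
\[
X_k=X(t_k),\qquad e_k=\hat X_k-X_k,\qquad\nu_k=\min_{\beta\in\Lambda}|e_k-\beta|_A .
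\]
Assume inductively that $|X_k|,|\hat X_k|\le\bar R-1$ for all $k\le k_*$. In these cycles, $|\hat a|$ and $|u_k|$ are at most $c$, whatever the measurements. For large $n$, the solution therefore exists through each of them and satisfies $|X|\le\bar R$. Both $X$ and $\hat X$ change by $O(T)$ per cycle.

Call a cycle \emph{regular} if its closure contains no break point of $d$. In a regular cycle, the true point $z(t_k)$ is a candidate in the minimization over $\cQ_N(\bar R)$. Lemma~\ref{le:probe} gives $|\sigma_N(z')-\sigma_N(z(t_k))|\le c\tau$. Since $\tau^{1/\kappa}=T^2$, Theorem~\ref{th:rigid} gives
\[
X'=X_k+\gamma+v+O(T^2),\qquad a'=a+Av+O(T^2),\qquad b'=b+O(T^2),
\]
where $a,b$ are the true values at $t_k$. Put $\tilde e_k=e_k-\gamma-\gamma'$. The vector $v$ cancels in \eqref{eq:ctrl}, and
\begin{equation}\label{eq:ahat}
\hat a=a+A\tilde e_k+O(T^2).
\end{equation}
Because $\Lambda\subset\cU$ and $\cU\perp\cV$, the choice of $\gamma'$ involves only the $\cU$-component of $\hat X_k-X'$. That component differs by $O(T^2)$ from the $\cU$-component of $e_k-\gamma$. Hence
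\begin{equation}\label{eq:near}
|\tilde e_k|_A\le\nu_k+cT^2 .
\end{equation}

Probing lasts $\ell\tau=O(T^2)$, so $X_{k+1}=X_k+T(a+Mbu_k)+O(T^2)$. Since $\Phi\Lambda=\{0\}$, we also have $(I-MM\tr)a=\Phi X_k=\Phi\hat X_k-\Phi\tilde e_k$. With $H=(I-MM\tr)A-\Phi$, equations \eqref{eq:ctrl} and \eqref{eq:ahat} yield
\begin{equation}\label{eq:cascade}
\begin{aligned}
e_{k+1}&=e_k+TA\tilde e_k+O(T^2),\\
\hat X_{k+1}&=(I+TA_K)\hat X_k+TH\tilde e_k+O(T^2).
\end{aligned}
\end{equation}
For large $n$, the matrices $I+TA$ and $I+TA_K$ have norm at most $1-2\mu T$ in their respective norms. By \eqref{eq:near},
\[
\nu_{k+1}\le|e_{k+1}-\gamma-\gamma'|_A\le(1-2\mu T)\nu_k+cT^2 .
\]
Choose $c_1>0$ with $|HY|_K\le c_1\mu|Y|_A$ for all $Y$, and put $V_k=|\hat X_k|_K+c_1\nu_k$. In a regular cycle,
\[
V_{k+1}\le(1-\mu T)V_k+cT^2 .
\]
In any other cycle, the same bound holds with $cT$ in place of $cT^2$. There are at most $2R$ such cycles between consecutive integers. Summation gives
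\begin{equation}\label{eq:V}
V_k\le\exp(-\mu t_k)V_0+cT\qquad(k\le k_*+1).
\end{equation}

To close the induction, we must exclude a drift of $e_k$ along $\Lambda$. We have $V_0\le c_0R$. By \eqref{eq:near} and \eqref{eq:cascade}, $|e_{k+1}-e_k|\le c_0TV_k+cT^2$ in regular cycles. Together with \eqref{eq:V}, this gives
\[
|e_k|\le c_0R+cT(1+t_k).
\]
Choose $\iota\in(0,1]$ so that distinct points of $\Lambda$ are at least $3\iota$ apart in $|\cdot|_A$. By \eqref{eq:V}, there is an integer $t_*$, independent of $n$, such that $\nu_k\le\iota$ when $t_k\ge t_*$ and $n$ is large. The increments of $e_k$ are then shorter than $\iota$, so its nearest point of $\Lambda$ no longer changes. Thus $e_k$ stays within $2\iota$ of its value at time $t_*$.

Consequently $|X_k|,|\hat X_k|\le c_2R+cT$ for $k\le k_*+1$, where $c_2\ge1$ is independent of $R$ and $\bar R$. Take $\bar R=c_2R+2$, and then take $n_0$ so large that $cT\le1$ and all earlier requirements hold. This closes the induction. Finally, $V_k$ is comparable, with constants $c_0$, to $|\hat X_k|+\dist(X_k,\Lambda)$. So \eqref{eq:V} implies \eqref{eq:perf}.
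\end{proof}

Under (C2), taking $\hat X_0=0$ and $n\ge\max(n_0,c/\varepsilon)$ solves Problem~\ref{pb}. This completes the proof of Theorem~\ref{th:main}. For closed-form plants, both the prior bound $R$ and the residual error can be removed.

\begin{theorem}\label{th:global}
Let Assumptions~\ref{as:1}--\ref{as:3} and {\rm(C1)} hold. Let the plant be closed-form and forward complete, and let the measurements be noise-free. There are an integer $N$ and one sampled-data controller, with finitely many samples in each bounded time interval, that have the following property. Let $X(0)$ be arbitrary. Suppose that, for some unknown $c_d>0$ and every $t\ge0$, the fault satisfies the conditions of $\cD(N,c_d\exp(c_dt))$ on $[0,t]$. Then, for some $\gamma\in\Lambda$,
\[
|X(t)-\gamma|=O(\exp(-\mu t)).
\]
The implied constant depends on $X(0)$ and $d$. In particular, $X(t)\to0$ if $\Lambda=\{0\}$.
\end{theorem}

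\begin{proof}
By Theorem~\ref{th:rigid}, one order $N$ serves all radii. Start with $\hat X=0$. On $[j,j+1)$, run the controller of Theorem~\ref{th:practical} with parameters $R_j$ and $n_j$, carrying $\hat X$ over from the previous stage.

The parameters are chosen recursively and offline. Suppose that the stages before time $j$ are fixed. Whatever the measurements, \eqref{eq:ctrl} gives $|u_k|+|\hat X_{k+1}|\le c(1+|\hat X_k|)$ in each of their finitely many cycles. So $u$ and $\hat X$ have known bounds up to time $j$. By Lemma~\ref{le:reach}, we can choose $R_j\ge\exp(j^2)$ that bounds both $|\hat X|$ and $|X|$ at time $j$ whenever $|X(0)|$ and $\sup_{[0,j]}|d|$ are at most $\exp(j^2)$. Then choose $n_j\ge n_0(R_j)$ so that the terms $c/n_j$ in \eqref{eq:perf} and \eqref{eq:V} are at most $\exp(-2\mu j)$.

Fix $X(0)$ and $d$. The solution exists for all time by forward completeness. For all large $j$, the hypotheses of Theorem~\ref{th:practical} hold on $[j,j+1]$. The value $V(j)$ of the function in \eqref{eq:V} at time $j$ then satisfies
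\[
V(j+1)\le\exp(-\mu)V(j)+\exp(-2\mu j).
\]
Hence $V(j)=O(\exp(-\mu j))$, and \eqref{eq:perf} gives $\dist(X(t),\Lambda)=O(\exp(-\mu t))$. Since $X$ is continuous and $\Lambda$ is discrete, the nearest point of $\Lambda$ is eventually constant.
\end{proof}

\begin{remark}
The integers $N$ and $\kappa$ can be large, and the fit of $z'$ is a nonconvex problem in general. Theorems~\ref{th:practical} and \ref{th:global} establish what can be achieved with an exact model. They do not optimize the cost of achieving it.
\end{remark}

The conditions of Theorem~\ref{th:main} hold after an arbitrarily small change of the plant.

\begin{corollary}\label{co:generic}
Let $f,B,C$ satisfy Assumptions~\ref{as:1} and \ref{as:2}, and put $f_\epsilon=f+\epsilon|X|^2\exp(-|X|^2)\mathbf e_1$. For all $\epsilon\in\R$ with at most one exception, Problem~\ref{pb} for $f_\epsilon$ and $\cS=\{0\}$ is solvable for every $q$ and all constant matrices $D_1,D_2,D_3$.
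\end{corollary}

\begin{proof}
If $D_1$ is constant and $(E,\delta,w)\in\cG$, then $E$ is a period of the Jacobian of $f_\epsilon$. So (C1) and (C2) hold when this Jacobian has no nonzero period. Suppose that two different values of $\epsilon$ give nonzero periods $E$ and $E'$. Let $G$ be the Jacobian of $|X|^2\exp(-|X|^2)\mathbf e_1$. Taking differences along both periods shows that $G(\cdot+E')-G$ has period $E$. It vanishes at infinity, so it is zero. The same argument then gives $G=0$, a contradiction.
\end{proof}

\subsection{Smoothness thresholds for sensor faults}

We now ask how much smoothness is needed when every channel is faulty. Consider
\begin{equation}\label{eq:rough}
x^{(m)}=f(X)+B(x)u+d_a,\qquad y=x+d_s,\qquad X=x^{(0\sim m-1)},\quad m\ge2,
\end{equation}
where $x\in\R^r$, $f$ and $B$ are $C^1$, and $B$ is everywhere invertible. Analyticity is not needed here.

For $\alpha>0$, the $C^\alpha$ norm controls the derivatives up to order $\lfloor\alpha\rfloor$ uniformly on $[0,\infty)$. For noninteger $\alpha$, it also controls the H\"older seminorm of order $\alpha-\lfloor\alpha\rfloor$ of the last of them. A \emph{randomized controller} is a jointly measurable family of causal controllers indexed by a random seed. The faults may depend on the family but not on the seed.

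Call \eqref{eq:rough} \emph{$\alpha$-compensable} if, for all $R\ge1$ and $\varepsilon\in(0,1)$, there are a controller and a time $t_0$ with the following property. Whenever $|X(0)|\le R$, $d_a$ is measurable with $|d_a|\le R$, and $\|d_s\|_{C^\alpha}\le R$, the event that $|X(t)|\le\varepsilon$ for all $t\ge t_0$ has probability at least $1-\varepsilon$.

\begin{theorem}\label{th:smooth}
\begin{itemize}
\item[\rm(i)] No plant \eqref{eq:rough} is $\alpha$-compensable by deterministic controllers if $\alpha\le m-1$, or by randomized controllers if $\alpha<m-3/2$.
\item[\rm(ii)] If $x\mapsto B(x)$ is injective, then \eqref{eq:rough} is $\alpha$-compensable by deterministic controllers for every $\alpha>m-1$, and by randomized controllers for every $\alpha>m-3/2$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Part (i).} Take $R=1$ and a small $\varepsilon$, and suppose that a controller and a time $t_0$ are given. Let $X(0)=0$, with no fault before $t_0$. On $I_0=[t_0,t_0+1]$, let $d_a=\pm\mathbf e_1$. If $|X|\le\varepsilon$ on $I_0$, integration by parts gives
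\[
\int_{I_0}u\,\mathrm dt=\int_{I_0}B(x)^{-1}\bigl(x^{(m)}-f(X)-d_a\bigr)\mathrm dt=-B(0)^{-1}\bigl(f(0)\pm\mathbf e_1\bigr)+O(\varepsilon).
\]
So, for small $\varepsilon$, no input keeps $|X|\le\varepsilon$ on $I_0$ for both signs.

Fix the seed, so that the history up to $t_0$ is fixed. If the solution does not reach $t_0$, or if $|X(t_0)|>\varepsilon$, the controller has already failed for this seed. Otherwise, each continuation of $y$ to $I_0$ determines an input on $I_0$. Let $\mathcal E^\pm$ be the set of continuations whose input keeps $|X|\le\varepsilon$ on $I_0$ when $d_a=\pm\mathbf e_1$. These two sets are disjoint.

For a deterministic controller, continue $y$ by the Taylor polynomial $\bar y$ of $x$ at $t_0$ of degree $m-1$. Choose a sign with $\bar y\notin\mathcal E^\pm$. The corresponding response has $|X(t_1)|>\varepsilon$ and $|X|\le2\varepsilon$ on $[t_0,t_1]$, for some $t_1\in I_0$. It is the closed-loop solution if $d_s=\bar y-x$ on $[t_0,t_1]$. After $t_1$, extend $d_s$ by its Taylor polynomial times a fixed cutoff. Then $\|d_s\|_{C^{m-1}}\le c\varepsilon$. This fault is admissible for $\alpha\le m-1$ and small $\varepsilon$, a contradiction.

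For a randomized controller, let $\mathsf W$ be an independent Brownian motion in $\R^r$ started at time $t_0$. Let $d_s$ be $\theta$ times its $(m-2)$-fold integral, cut off smoothly after $t_0+1$. Since $\alpha<m-3/2$, we can fix $\theta>0$, independently of $t_0$ and $\varepsilon$, so that $\|d_s\|_{C^\alpha}\le1$ with probability at least $0.99$. With the seed fixed, identify a continuation of $y$ with the path
\[
Y(t)=\theta^{-1}\bigl(y^{(m-2)}(t)-y^{(m-2)}(t_0)\bigr)=\mathsf W(t)+\theta^{-1}\int_{t_0}^tx^{(m-1)} .
\]
Define $\tilde Y$ by stopping the last integral when $|X|$ first exceeds $\varepsilon$. Its drift is adapted and bounded by $\varepsilon/\theta$. If the controller succeeds, then $\tilde Y=Y\in\mathcal E^\pm$.

By Girsanov's theorem \cite[Section~3.5]{KS}, $\tilde Y$ is a Brownian motion on $I_0$ after a change of measure with density $Z$, where $\mathbb EZ^{-1}\le\exp(\varepsilon^2/\theta^2)$. Let $\mathbb Q$ be Wiener measure. The Cauchy--Schwarz inequality gives
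\[
\mathbb P(\tilde Y\in\mathcal E^\pm)\le\mathbb Q(\mathcal E^\pm)^{1/2}\exp\bigl(\varepsilon^2/(2\theta^2)\bigr).
\]
We have $\mathbb Q(\mathcal E^+)+\mathbb Q(\mathcal E^-)\le1$. So for $\varepsilon\le\theta/10$, the success probability, averaged over the sign and then over the seed, is at most $2^{-1/2}\exp(1/200)<0.72$. Compensability would make it at least $0.99(1-\varepsilon)$, a contradiction for small $\varepsilon$.

\emph{Part (ii).} We may assume $\alpha\le m$. We use $B(x)$ as a virtual measurement \cite{Combes} and close the loop by sliding-mode feedback.

Define $S$ by $SX=(\frac{\mathrm d}{\mathrm dt}+1)^{m-1}x$. There is $c_3\ge1$ such that every trajectory satisfies
\begin{equation}\label{eq:iss}
|X(t)|\le c_3\Bigl(\exp\bigl(-(t-t')/2\bigr)|X(t')|+\sup_{[t',t]}|SX|\Bigr)\qquad(t\ge t').
\end{equation}
Put $\bar R=c_3(R+|S|R+1)+1$, and choose $U\ge1+R+\max_{|X|\le\bar R}|S\Phi X+f(X)|$. The following estimates hold as long as $|X|\le\bar R$, with constants independent of the small time scales $T,\vartheta,\tau$.

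Use $u=\bar u_k+\psi^{(m)}$ on $[kT,(k+1)T)$, where $\bar u_k$ is a constant bounded by $c$, and $\psi$ is smooth with $|\psi^{(m-1)}|\le cT$. Since $m\ge2$, the velocity $\dot x$ is part of $X$. Hence
\begin{equation}\label{eq:slow}
\frac{\mathrm d}{\mathrm dt}\bigl(x^{(m-1)}-B(x)\psi^{(m-1)}\bigr)=f(X)+d_a+B(x)\bar u_k+O(T)=O(1).
\end{equation}

\emph{Measurement.} Choose $\phi\in C_c^\infty(0,1)$ with $\int\phi^2=1$ that is orthogonal to all polynomials of degree less than $m$. Start cycle $k$ with $r$ windows of length $\vartheta<T/r$. Divide each into $J_k$ intervals $[s_j,s_j+\tau]$, where $\tau=\vartheta/J_k$. On the $j$th interval of window $i$, put
\[
\psi(t)=T\tau^{m-1}\varsigma_j\,\phi\bigl((t-s_j)/\tau\bigr)\mathbf e_i,\qquad\varsigma_j=\pm1,
\]
and put $\psi=0$ outside the windows. By \eqref{eq:slow}, on this interval $x-B(x(s_j))\psi$ differs from a polynomial of degree less than $m$ by $O(\tau^m)$. Similarly, $d_s$ differs from such a polynomial by $O(\tau^\alpha)$. Therefore
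\begin{equation}\label{eq:chip}
\frac{\varsigma_j}{T\tau^{m-1}}\int_0^1y(s_j+\tau t)\phi(t)\,\mathrm dt=B(x(kT))\mathbf e_i+O(\vartheta+\tau/T)+\varsigma_jn_j,
\end{equation}
where $n_j$ depends only on $d_s$ and $|n_j|\le c\tau^{\alpha-m+1}/T$.

Average \eqref{eq:chip} over $j$ to get the $i$th column of an estimate $\hat B_k$. If $\alpha>m-1$, take all signs equal to $1$. The average of the last term then tends to zero as $J_k\to\infty$. If $\alpha>m-3/2$, take independent fair signs. The average then has second moment at most
\[
c\,\tau^{2\alpha-2m+3}/(T^2\vartheta),
\]
which also tends to zero.

Let $\hat x_k$ minimize $|B(\cdot)-\hat B_k|$ on the closed ball of radius $\bar R$. The injective map $B$ has a uniformly continuous inverse on the image of this ball. Given $T$, choose $\vartheta$ small and then each $J_k$ large. By Chebyshev's inequality, we obtain
\begin{equation}\label{eq:meas}
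|\hat x_k-x(kT)|\le T^m
\end{equation}
outside an event of probability at most $\varepsilon2^{-k-1}$. This event is defined by the signs and $d_s$ alone, and it is empty in the deterministic case. We work outside the union of these events.

\emph{Feedback.} By \eqref{eq:slow}, $x^{(m-1)}$ varies by $O(T)$ over $m$ cycles. So $x$ differs there from its Taylor polynomial of degree $m-1$ by $O(T^m)$. By \eqref{eq:meas}, the polynomial of degree less than $m$ that interpolates $\hat x_{k-m},\dots,\hat x_{k-1}$ gives, with its derivatives, an estimate $\hat X_k=X(kT)+O(T)$. Put
\[
\bar u_k=-UB(\hat x_{k-1})^{-1}\frac{S\hat X_k}{|S\hat X_k|},
\]
with $\bar u_k=0$ if $k<m$ or $S\hat X_k=0$. Let $\Sigma=SX-B(x)\psi^{(m-1)}$. By \eqref{eq:slow}, $\dot\Sigma$ is bounded. In cycle $k\ge m$ we have $S\hat X_k=\Sigma+O(T)$. Where $|\Sigma|\ge\sqrt T$ in such a cycle, we therefore have, for small $T$,
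\[
\dot\Sigma=S\Phi X+f(X)+d_a-U\Sigma/|\Sigma|+O(\sqrt T),\qquad\text{so}\qquad\frac{\mathrm d}{\mathrm dt}|\Sigma|\le-\frac12 .
\]
Thus $|SX|\le|S|R+1$, and \eqref{eq:iss} gives $|X|\le\bar R-1$. So all estimates hold for all time. Moreover, $|SX(t)|\le2\sqrt T$ for $t\ge2|S|R+2$. Choose $T$ with $2c_3\sqrt T\le\varepsilon/2$. Then \eqref{eq:iss} provides the required time $t_0$.
\end{proof}

\section{Illustrative examples}\label{se:ex}

\subsection{A plant that is nonminimum phase at every operating point}

Consider
\[
\dot x=f(x)+u-d,\qquad y=x+d .
\]
The linearization at $x$ has the zero $\lambda=1+f'(x)$, with direction $(1,-1)$. For $f=0$, this is a common zero. No causal controller can then compensate the fault, although the plant is Lipschitz and observable, has $q=p$, and has fault matrices of full rank.

Now take $f(x)=\frac12(\sqrt{1+x^2}-1)$. The linearization at the origin is unchanged, and every linearization has a zero in $(1/2,3/2)$. No observer converges for all inputs and faults. Indeed, with $u=0$ and $d=-x$, the output is identically zero while every nonzero solution diverges. In particular, the design of \cite{Ren} cannot apply.

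However, $f'$ is injective, so there is no common zero and $\Lambda=\{0\}$. The plant is closed-form and forward complete, and Theorem~\ref{th:global} drives $x$ to zero exponentially. The same holds if the sensor and the actuator have independent faults. The signature contains the entry $L_1L_0h=f'(x)$, which determines $x$ and involves no fault.

\subsection{Electromechanical system}

The electromechanical system of \cite{Jiang,Ren} is a third-order FAS whose state consists of the link angle and its first two derivatives. It has constant $B$ and $D_1$, and
\[
f(X)=-k_1X_3-k_2X_2-k_3X_2\cos X_1-k_4\sin X_1,\qquad k_i>0 .
\]
Its two outputs are $X_1$ and a linear combination of $X_2$ and $X_3$. One scalar fault is treated in \cite{Ren}. We allow four independent faults: a voltage bias, an actuator gain, and a bias on each sensor.

If $(E,\delta,w)\in\cG$, then $f(X+E)-f(X)$ is constant. Its coefficient of $X_2$ forces $E_1\in2\pi\mathbb Z$. The remaining term $k_3E_2\cos X_1$ then forces $E_2=0$. So the direction of a common zero has $E_1=E_2=0$ and $E_3=\lambda E_2=0$, and there is no common zero. Also $\Lambda=2\pi\mathbb Z\times\{0\}^2$.

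The plant is closed-form, and it is forward complete because $f$ has linear growth. By Theorem~\ref{th:global}, the link converges exponentially to its physical set point from every initial state, for all faults of the class in that theorem. Here the signature contains $L_1L_0^2h_1=b$ and $L_1L_0^4h_1=b(k_1^2-k_2-k_3\cos X_1)$. The faulty angle sensor alone therefore reveals the actuator gain and $\cos X_1$.

\subsection{A position-dependent input gain}

Theorem~\ref{th:smooth} applies to $\ddot x=f(x,\dot x)+(2+\tanh x)u+d_a$, $y=x+d_s$, for any $C^1$ function $f$. A Lipschitz sensor fault can defeat every deterministic controller in the sense of that theorem. A randomized controller compensates sensor faults of any H\"older exponent above $1/2$, together with bounded measurable actuator faults. Below the exponent $1/2$, no controller does.

\section{Conclusion}\label{se:con}

For time-invariant analytic FASs under Assumptions~\ref{as:1}--\ref{as:3}, we have characterized when piecewise smooth sensor and actuator faults can be compensated. The only obstructions are common unstable zeros and hidden offsets outside the target. When they are absent, periodic probing and an observer-based FAS law give any prescribed accuracy on any prescribed bounded set of data, with no healthy sensor or actuator. For the class \eqref{eq:rough} with an injective input matrix, we have also found the critical smoothness of the sensor fault, with and without randomization. The randomized endpoint $\alpha=m-3/2$ remains open. So do the least smoothness required by a general plant and the solvability condition for fault matrices that violate Assumption~\ref{as:3}.

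\end{document}
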